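\documentclass[10pt,conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\calV}{\mathcal{V}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\na}{\mathsf{a}}
\newcommand{\nb}{\mathsf{b}}
\newcommand{\nr}{\mathsf{r}}
\newcommand{\ns}{\mathsf{s}}
\newcommand{\Cdet}{\mathsf{Cost}_{\mathrm{det}}}
\newcommand{\Crand}{\mathsf{Cost}_{\mathrm{rand}}}
\newcommand{\Flood}{\mathsf{Flood}}
\newcommand{\Code}{\mathsf{Code}}
\newcommand{\Test}{\mathsf{Test}}

\begin{document}

\title{The Exponential Cost of Distributed Learning with Adversarial Agents in Unknown Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

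\begin{abstract}
We consider $n$ agents that try to identify an unknown state from private signals and from the messages of their neighbors. Up to $f$ agents are Byzantine, and the agents do not know the topology. An agent can learn the state exactly when, for each pair of states that it cannot tell apart, it is reached by $2f+1$ disjoint paths from agents that can. We ask how much communication is needed for every such agent to learn.

We prove that the cost is exponential. There are directed networks of size $O(fK)$ in which an agent has $K$ disjoint paths, all free of faults, and yet every algorithm needs $\Omega(2^f/K)$ bits per link. Here $K$ may be far larger than $2f+1$. The bound holds for randomized algorithms, and it holds with $2^{\lfloor f/2\rfloor}$ in place of $2^f$ on undirected networks. If the topology is known, $O(f+\log K)$ bits suffice on the same networks. We also determine the worst-case cost in terms of $n$: it is $2^{\Theta(n)}$ for deterministic algorithms and $2^{\widetilde\Theta(\sqrt n)}$ for randomized ones. The randomized lower bound applies as well to the classical problem of sending one bit reliably between two nodes of an unknown network.
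\end{abstract}

\section{Introduction}
\label{sec:intro}

In non-Bayesian learning \cite{Jadbabaie12}, agents with partial observations identify the state of the world by talking to their neighbors. Much of the appeal of the model is that no agent needs a map of the network. Su and Vaidya \cite{Su16} introduced Byzantine agents into it, on networks where consensus is possible. Vyavahare, Su and Vaidya \cite{Vyavahare19} then showed that consensus is not needed: it suffices that every source component of every reduced graph can identify the state. Mitra, Richards and Sundaram \cite{Mitra19} gave a lighter update rule under another sufficient condition.

The authors of \cite{Vyavahare19} explain their theorem by a principle about a single agent: an agent should learn whenever enough information can reach it. They also ask whether their condition is necessary. With unrestricted messages, the exact form of the principle follows from the classical arguments of Dolev \cite{Dolev81,Dolev82}. An agent needs $2f+1$ disjoint paths from informative agents, and nothing needs to be assumed about the rest of the network. However, the known algorithms for this condition send exponentially long messages, while the rules in \cite{Su16,Vyavahare19,Mitra19} send one belief vector per round. The remaining question is whether any efficient rule can realize the principle.

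We show that none can. We measure cost by the number of rounds times the number of bits per message, so the lower bounds below are also bounds on the learning time when messages are short.
\begin{enumerate}
\item An agent with $K$ disjoint paths may need cost $2^f/(8K)$ on directed networks with $(f+1)(K+1)$ agents. On undirected networks of about the same size, it may need $2^{\lfloor f/2\rfloor}/(8K)$ (Theorem~\ref{thm:rand}). Thus randomization, feedback and extra connectivity do not restore efficiency. The cost is superpolynomial in $n$ even when $f$ is of order $\log^2 n$ and $K$ is of order $n/\log^2 n$.
\item Deterministic algorithms need cost $2^{\lfloor f/2\rfloor}$ already on directed networks with $O(f)$ agents (Theorem~\ref{thm:det}).
\item A randomized algorithm has cost $n^{\sqrt n+O(1)}$ for every $f$ (Theorem~\ref{thm:upper}). Hence the worst-case cost is $2^{\Theta(n)}$ without randomization and $2^{\widetilde\Theta(\sqrt n)}$ with it (Theorem~\ref{thm:main}), where the tilde hides a factor $\log n$.
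\end{enumerate}

The closest earlier work concerns reliable communication without signatures. Dolev's protocol for unknown networks \cite{Dolev81} forwards a message along every path. Maurer, Tixeuil and D\'efago \cite{Maurer15} characterize when a given pair of nodes can communicate, and their protocol forwards sets of visited nodes. Bonomi, Farina and Tixeuil \cite{Bonomi19} reduce the traffic of these protocols in simulations. Hitron and Parter \cite{Hitron21} handle adversarial edges with short messages, in a number of rounds exponential in the number of faults. On the negative side, Nesterenko and Tixeuil \cite{Nesterenko09} raise the question of efficiency limits for topology discovery and note a polynomial lower bound. An exponential lower bound appears in \cite{Srinathan09}, for perfect reliability on a directed graph against a non-threshold adversary structure. We know of no earlier superpolynomial lower bound for these problems against the usual adversary that corrupts any $f$ nodes. Mallick and Chebolu \cite{Mallick26} recently found the optimal error exponent of a single target agent. They assume a known graph and signatures, and they do not restrict message length.

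The main lower bound starts from a simple situation. A relay hears from two neighbors and cannot tell which of them is faulty, so it must pass on both stories. After $f$ such relays there are $2^f$ stories. The same $f$ faulty agents can do this to all the paths at once, without lying on any of them. To turn this into a proof for interactive algorithms, we run the algorithm on a larger virtual network, in the manner of Fischer, Lynch and Merritt \cite{FLM86}. Their technique proves impossibility by gluing a few executions together. We glue exponentially many solvable instances so that they must share a small cut, and then count bits.

\subsection{Preview}
Section~\ref{sec:formulation} defines the model and the cost. Section~\ref{sec:lower} proves the lower bounds, which are the main contribution. Section~\ref{sec:upper} gives algorithms that nearly match them, and Section~\ref{sec:conclusion} discusses the scope of the results. One technical proof is deferred to Appendix~\ref{app:test}.

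\section{Problem Formulation}
\label{sec:formulation}

The network is a directed graph $G=(\calV,\calE)$ with $|\calV|=n$. We call it \emph{undirected} if the reverse of every link is also a link. The true state $\theta^*$ belongs to a set $\Theta$ of size $m$.

Time proceeds in synchronous rounds. In each round, agent $i$ first observes a signal drawn from a distribution $\ell_i(\cdot|\theta^*)$ that has full support on a finite set. Signals are independent across agents and rounds. The agent then sends a $B$-bit string on each outgoing link, and different links may carry different strings. Finally it receives the strings on its incoming links, and it knows which neighbor sent each of them. A missing message is read as the zero string.

The \emph{local input} of an agent consists of $n$, $f$, its identifier, the identifiers of its in-neighbors and out-neighbors, and its own likelihoods. An algorithm determines the messages and estimates of an agent from its local input, signals and received messages. A randomized algorithm may also use private coins. Memory and computation are unrestricted, and there are no signatures.

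A set $\calF$ of at most $f$ agents, fixed before the execution, is faulty. These agents collude and may send arbitrary messages. They know $G$, $\theta^*$ and everything that has happened so far, including the messages of the current round. They cannot foresee coins that have not been tossed.

For $\theta\ne\theta'$, let $S(\theta,\theta')=\{i:\ell_i(\cdot|\theta)\neq\ell_i(\cdot|\theta')\}$. Paths ending at an agent $r$ are called \emph{disjoint} if no two of them share an agent other than $r$.

\begin{definition}
The \emph{redundancy} of agent $r$ is the largest $K$ such that, for all $\theta\neq\theta'$ with $r\notin S(\theta,\theta')$, there are $K$ disjoint paths from $S(\theta,\theta')$ to $r$. It is infinite if there is no such pair of states. Agent $r$ is \emph{qualified} if its redundancy is at least $2f+1$.
\end{definition}

The next lemma is Dolev's cut argument \cite{Dolev82} in our notation.

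\begin{lemma}
\label{lm:necessary}
Suppose that $r$ is not qualified. For every algorithm, even one that knows $G$, there are two distinct states, and an adversary for each, under which $r$ is non-faulty and its view has the same distribution.
\end{lemma}
\begin{proof}
By Menger's theorem there are states $\theta_0\ne\theta_1$ and a set $X\not\ni r$ of at most $2f$ agents that meets every path from $S(\theta_0,\theta_1)$ to $r$. Split $X$ into sets $X_0,X_1$ of size at most $f$. Let $R$ be the set of agents that reach $r$ in $G-X$, and let $U=\calV\setminus(R\cup X)$. Agents in $R$ have the same signal distribution under both states, and their in-neighbors lie in $R\cup X$.

Run the algorithm on $R$, $X$ and two copies $U_0,U_1$ of $U$. Agents in $R$ listen to their neighbors in $R\cup X$. For $h\in\{0,1\}$, agents in $X_h\cup U_h$ observe state $\theta_h$, listen to their neighbors in $R\cup X_h\cup U_h$, and get zero strings from $X_{1-h}$. For each $h$, the restriction of this run to $R\cup X_h\cup U_h$ is an execution on $G$ with state $\theta_h$ and faulty set $X_{1-h}$.
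\end{proof}

Conversely, every qualified non-faulty agent can learn $\theta^*$ almost surely (Theorem~\ref{thm:upper}). In particular, the condition of \cite{Vyavahare19} is not necessary. Its reduced graphs delete up to $mf$ incoming links per agent. For $m\ge3$ and $f\ge1$, it therefore excludes an uninformed agent with $2f+1$ fully informed in-neighbors.

We measure cost on the simplest instances. In a \emph{binary instance}, $\Theta=\{0,1\}$, and each agent either is \emph{blind} or has a \emph{sensor}. A blind agent has a constant signal. A sensor returns $\theta^*$ with probability $1-\varepsilon$, where $0<\varepsilon\le1/4$.

\begin{definition}
$\Crand(n,f)$ is the least value of $tB$ for which a randomized algorithm with $B$-bit messages has the following property. On every binary instance with $n$ agents, against every adversary, each qualified non-faulty agent outputs $\theta^*$ after round $t$ with probability at least $3/4$. $\Cdet(n,f)$ is defined in the same way for deterministic algorithms.
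\end{definition}

\section{Lower bounds for learning with faulty agents}
\label{sec:lower}

We first build a family of networks $G_z$, and then a virtual network $\Gamma$ that contains the non-faulty part of each of them.

\subsection{The networks $G_z$}

Fix $k\ge1$ and an odd number $K$, and let $Z$ be a set of $K+1$ symbols. Since $|Z|$ is even, the edges of the complete graph on $Z$ can be partitioned into $K$ perfect matchings. For $1\le p\le K$ and $y\in Z$, let $\pi_p(y)$ be the partner of $y$ in the $p$-th matching. Then $\pi_p(\pi_p(y))=y$, and for fixed $y$ the map $p\mapsto\pi_p(y)$ is a bijection onto $Z\setminus\{y\}$.

The agents are
\[
a_{j,y},\ b_{j,y}\quad(1\le j\le k,\ y\in Z),\qquad c_p,\ d_p\quad(1\le p\le K),\qquad r.
\]
The agents $a_{1,y}$ have sensors, and all others are blind. For $z\in Z^k$ put
\[
a_j^p(z)=a_{j,\pi_p(z_j)},\quad b_j^p(z)=b_{j,\pi_p(z_j)}\quad(j\le k),\qquad a_{k+1}^p(z)=c_p,\quad b_{k+1}^p(z)=d_p.
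\]

\begin{definition}
The undirected network $G_z$ consists of the $K$ \emph{routes}
\[
a_1^p(z)-a_2^p(z)-\cdots-a_{k+1}^p(z)-b_{k+1}^p(z)-\cdots-b_2^p(z)-b_1^p(z)-r,
\]
together with the \emph{side links} $a_{j,z_j}-a_{j+1}^p(z)$ and $b_{j,z_j}-b_{j+1}^p(z)$ for all $j\le k$ and all $p$. Its faulty agents are $a_{j,z_j}$ and $b_{j,z_j}$ for $1\le j\le k$.

The directed network $\vec G_z$ is obtained by deleting all agents $b_{j,y}$ and $d_p$, directing each remaining link from level $j$ to level $j+1$, and adding the links $c_p\to r$.
\end{definition}

The routes are disjoint, and the agents on them are exactly the non-faulty ones. The parameters are as follows.
\begin{center}
\begin{tabular}{c|c|c|c}
 & agents & faulty agents & redundancy of $r$\\ \hline
$\vec G_z$ & $(k+1)(K+1)$ & $k$ & $K$\\
$G_z$ & $(2k+2)(K+1)-1$ & $2k$ & $K$
\end{tabular}
\end{center}

If $K\ge2f+1$ and the topology is known, these instances are easy against any $f$ faults. The first agent of each route takes the majority of $O(\log K)$ signals, the route forwards this bit, and $r$ takes the majority over the routes. The cost is $O(k+\log K)$.

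\subsection{Properties of the virtual network $\Gamma$}

For $1\le p\le K$ and $1\le j\le k+1$, call $z,z'\in Z^k$ \emph{$(p,j)$-equivalent} if
\[
z'_h\in\{z_h,\pi_p(z_h)\}\ \text{ for } h<j,\qquad z'_h=z_h\ \text{ for } h\ge j.
\]
Each $(p,j)$-class has $2^{j-1}$ elements. Each $(p,j+1)$-class is the union of two $(p,j)$-classes, whose $j$-th coordinates are partners under $\pi_p$.

We call the vertices of $\Gamma$ \emph{nodes}. Each node has a \emph{name}, which is an agent. For every $(p,j)$-class $C$ there are nodes $\na(p,j,C)$ and $\nb(p,j,C)$, named $a_j^p(z)$ and $b_j^p(z)$ for $z\in C$. These names do not depend on the choice of $z\in C$. For every $z\in Z^k$ there is a node $\nr(z)$ named $r$. The links of $\Gamma$ are:
\begin{itemize}
\item $\na(p,j,C)-\na(p,j+1,C')$ and $\nb(p,j,C)-\nb(p,j+1,C')$ whenever $C\subset C'$;
\item the \emph{bridges} $\na(p,k+1,C)-\nb(p,k+1,C)$;
\item $\nb(p,1,\{z\})-\nr(z)$ for all $p$ and $z$.
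\end{itemize}
Thus each bridge joins the roots of two complete binary trees of depth $k$. With $N=|Z|^k$, the number of bridges is $KN/2^k$.

Let $H_z$ consist of $\nr(z)$ and all nodes whose class contains $z$. Every node belongs to some $H_z$.

\begin{lemma}
\label{lm:embed}
For each $z$, naming is a bijection from $H_z$ to the non-faulty agents of $G_z$. For each $x\in H_z$, naming is also a bijection from the neighbors of $x$ in $\Gamma$ to the neighbors of its name in $G_z$. A neighbor of $x$ lies outside $H_z$ exactly when its name is faulty in $G_z$.
\end{lemma}
\begin{proof}
Exactly one $(p,j)$-class contains $z$. Hence the subgraph of $\Gamma$ induced on $H_z$ is a copy of the union of the routes of $G_z$, with the right names. It remains to examine the links that leave $H_z$.

The parent of a node of $H_z$ lies in $H_z$. So does its partner across a bridge, and so do both ends of every link at $\nr(z)$. A link that leaves $H_z$ therefore joins a node of level $j+1$ to its child whose class does not contain $z$. The $j$-th coordinate of that class is $\pi_p(z_j)$. On the $\na$ side the child is named $a_{j,\pi_p(\pi_p(z_j))}=a_{j,z_j}$, and on the $\nb$ side it is named $b_{j,z_j}$. So the links leaving $H_z$ correspond one-to-one to the side links of $G_z$.
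\end{proof}

By Lemma~\ref{lm:embed}, the local input of the name of a node $x$ is the same in all networks $G_z$ with $x\in H_z$. We give $x$ this local input.

Now fix an algorithm and consider the following experiment. Draw independent uniform bits $\theta_z$ for $z\in Z^k$. Give the $K$ leaves $\na(p,1,\{z\})$ independent sensor signals for the state $\theta_z$. Let every node of $\Gamma$ follow the algorithm, with independent coins.

\begin{lemma}
\label{lm:simulate}
For each $z$ there is an adversary on $G_z$ with the following property. For each $\theta\in\{0,1\}$, the joint view of the non-faulty agents under state $\theta$ has the same distribution as the joint view of $H_z$ in the experiment, conditioned on $\theta_z=\theta$.
\end{lemma}
\begin{proof}
The faulty agents draw the bits $\theta_{z'}$ for $z'\ne z$, and the signals and coins of all nodes outside $H_z$. None of these depends on $\theta_z$, because all leaves that observe $\theta_z$ lie in $H_z$. They then simulate the nodes outside $H_z$ round by round.

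By Lemma~\ref{lm:embed}, each link of $G_z$ between a faulty and a non-faulty agent corresponds to exactly one link of $\Gamma$ between a simulated node and a node of $H_z$. The faulty agent sends on its link what the simulated node sends, and hands to that node whatever it receives there. By induction on rounds, if each non-faulty agent is given the signals and coins of its node in $H_z$, then it receives the same messages as that node. These signals and coins have the required distribution.
\end{proof}

For $\vec G_z$ we modify $\Gamma$ as follows. Delete the $\nb$ nodes and direct the trees toward their roots. Deliver each message that a root $\na(p,k+1,C)$ addresses to $r$ to all the nodes $\nr(z)$ with $z\in C$. We count this single outgoing stream as a bridge, so there are again $KN/2^k$ bridges. The links entering $H_z$ still correspond one-to-one to the side links. Hence Lemma~\ref{lm:simulate} holds with the same proof.

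\subsection{Analysis of randomized algorithms}

\begin{theorem}
\label{thm:rand}
Let $k\ge1$ and let $K$ be odd. For every randomized algorithm with $B$-bit messages, every $t$ and every $\varepsilon$, there are $z\in Z^k$, a state and an adversary on $G_z$ such that the output of $r$ after round $t$ is wrong with probability at least
\[
\frac12-\sqrt{\frac{K\,tB}{2^{k+1}}}.
\]
The same holds for the networks $\vec G_z$. In particular, error probability at most $1/4$ requires $tB\ge 2^k/(8K)$.
\end{theorem}
\begin{proof}
Run the experiment for $t$ rounds. Let $\boldsymbol\theta=(\theta_z)_z$, and let $\hat\theta_z$ be the output of $\nr(z)$. Let $\omega$ be the coins of the $\nb$ and $\nr$ nodes. Let $\Pi$ be the concatenation of all messages sent by $\na$ nodes over bridges. It has $KN\,tB/2^k$ bits.

The $\nb$ and $\nr$ nodes are blind, and they hear from $\na$ nodes only over bridges. By induction on rounds, their views are functions of $(\Pi,\omega)$. The bits $\theta_z$ are independent of one another and of $\omega$. With information measured in bits, we get
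\[
\sum_z I(\theta_z;\hat\theta_z)\le\sum_z I(\theta_z;\Pi,\omega)\le I(\boldsymbol\theta;\Pi,\omega)=I(\boldsymbol\theta;\Pi\mid\omega)\le H(\Pi)\le\frac{KN\,tB}{2^k}.
\]
So some $z$ satisfies $I(\theta_z;\hat\theta_z)\le KtB/2^k$. Let $q=\Pr[\hat\theta_z\ne\theta_z]$, and let $h_2$ be the binary entropy function. The inequalities of Fano and Pinsker give
\[
2\left(\tfrac12-q\right)^2\le1-h_2(q)\le I(\theta_z;\hat\theta_z)\le KtB/2^k.
\]
For one of the two values of $\theta_z$, the conditional error probability is at least $q$. Lemma~\ref{lm:simulate} transfers this error to $G_z$, or to $\vec G_z$.
\end{proof}

For example, take the directed family with $f=k=60$ and $K=121$. It has $7442$ agents, and the cost exceeds $10^{15}$.

\textbf{Remark 1:} The adversary uses only the messages sent to faulty agents. It does not need the true state, or the signals and coins of other agents. The proof also allows all agents to know the family of networks, and it allows $r$ to know $z$, which determines both the topology and the faulty set. This is because $\nr(z)$ belongs to only one of the sets $H_{z'}$.

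\textbf{Remark 2:} Free silence does not help much. Suppose that silent rounds are not charged, and that a non-faulty agent sends at most $L$ bits on each link during $t$ rounds. A bridge then has at most $(2t+1)^L$ transcripts. So the theorem holds with $L\log_2(2t+1)$ in place of $tB$.

\textbf{Remark 3:} The theorem also applies to reliable communication between a given pair of nodes, as defined in \cite{Maurer15}. Remove the sensors, and add a non-faulty sender that holds a bit and is linked to the first agent of each route. In $\Gamma$, attach to the leaves $\na(p,1,\{z\})$ a copy of the sender that holds $\theta_z$. The proof is unchanged. Thus sending one bit between two nodes of an unknown undirected network can cost $2^{\lfloor f/2\rfloor}/(8K)$, although they are joined by $K$ internally disjoint paths.

\subsection{Analysis of deterministic algorithms}

When $r$ is qualified, the networks above have $\Omega(f^2)$ agents. Against deterministic algorithms a single long route suffices, because the faulty agents can make all the other paths look the same under both states.

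\begin{theorem}
\label{thm:det}
If $f\ge2$ and $n\ge 8f$, then $\Cdet(n,f)\ge2^{\lfloor f/2\rfloor}$.
\end{theorem}
\begin{proof}
Let $k=\lfloor f/2\rfloor$. Fix a deterministic algorithm with $t\ge1$ and $tB<2^k$, and take $\varepsilon=1/(4nt)$.

\emph{The networks.} For $1\le j\le k$ and $c\in\{0,1\}$ there are five agents $a_{j,c},b_{j,c},s_{j,c},b'_{j,c},s'_{j,c}$. There are also agents $v$ and $r$, a set $E_1$ of $f-k$ agents, and a set $E_0$ of $f-2k$ agents. The total is $7k+2f+2\le n$, and any remaining agents are isolated.

For $\sigma\in\{0,1\}^k$ write $\bar\sigma_j=1-\sigma_j$, $u_j=a_{j,\sigma_j}$ and $u_{k+1}=v$. For all $j$ and $c$, the network $G^\sigma$ has the links
\[
a_{j,c}\to b_{j,c},\qquad s_{j,c}\to b_{j,c},\qquad b_{j,c}\to u_{j+1},\qquad b_{j,c}\to b'_{j,c},\qquad s_{j,c}\to s'_{j,c}.
\]
The in-neighbors of $r$ are $v$, the agents of $E_0\cup E_1$, and $a_{j,\bar\sigma_j}$, $b'_{j,\bar\sigma_j}$, $s'_{j,\sigma_j}$ for all $j$. The agents with sensors are $u_1$, all $s_{j,c}$, all $a_{j,\bar\sigma_j}$, and those of $E_0\cup E_1$.

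The following paths start at sensors and are disjoint:
\begin{itemize}
\item the long route $u_1\to b_{1,\sigma_1}\to u_2\to\cdots\to b_{k,\sigma_k}\to v\to r$;
\item for each $j$, the paths $s_{j,\bar\sigma_j}\to b_{j,\bar\sigma_j}\to b'_{j,\bar\sigma_j}\to r$, \ $s_{j,\sigma_j}\to s'_{j,\sigma_j}\to r$ and $a_{j,\bar\sigma_j}\to r$;
\item the links from $E_0\cup E_1$ to $r$.
\end{itemize}
There are $1+3k+(2f-3k)=2f+1$ of them, so $r$ is qualified.

\emph{A virtual tree.} For each $j\le k$ and each binary string $w=(w_j,\dots,w_k)$, create nodes $\na(w),\nb(w),\ns(w)$ named $a_{j,w_j},b_{j,w_j},s_{j,w_j}$. Create also a root $\na(\emptyset)$ named $v$. With $w^+=(w_{j+1},\dots,w_k)$, the links are
\[
\na(w)\to\nb(w),\qquad \ns(w)\to\nb(w),\qquad \nb(w)\to\na(w^+).
\]
Give a node indexed by $w$ the local input that its name has in $G^\sigma$ for $\sigma$ ending in $w$. This input is the same for all such $\sigma$. For $\nb(w)$ and $\ns(w)$ it is even the same for all $\sigma$ ending in $w^+$. The primed agents are there to ensure this.

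For a function $x:\{0,1\}^k\to\{0,1\}$, let $\mathcal R(x)$ be the $t$-round run of the algorithm on this tree in which each leaf $\na(\sigma)$ always observes $x(\sigma)$ and each $\ns$ node always observes $1$. Messages addressed to $r$ or to primed agents leave the tree. There are $2^{2^k}$ functions $x$, and at most $2^{tB}$ transcripts from the root to $r$. So two different functions give the same transcript. We may call them $x_0$ and $x_1$, and choose $\sigma$, so that $x_0(\sigma)=0$ and $x_1(\sigma)=1$. Put
\[
w^j=(\sigma_j,\sigma_{j+1},\dots,\sigma_k),\qquad \bar w^j=(\bar\sigma_j,\sigma_{j+1},\dots,\sigma_k).
\]
We now describe two executions on $G^\sigma$ in which no non-faulty sensor errs.

\emph{Execution 1.} The state is $1$. The $f$ faulty agents are the $a_{j,\bar\sigma_j}$ and those of $E_1$. None of them has an in-neighbor. Each sends to $r$ what it would send if it were non-faulty and always observed $0$. Agent $a_{j,\bar\sigma_j}$ sends to $b_{j,\bar\sigma_j}$ what $\na(\bar w^j)$ sends in $\mathcal R(x_1)$. By induction on $j$, the agents $u_j$, $b_{j,\sigma_j}$ and $b_{j,\bar\sigma_j}$ behave as $\na(w^j)$, $\nb(w^j)$ and $\nb(\bar w^j)$ do in $\mathcal R(x_1)$. So $v$ behaves as the root in $\mathcal R(x_1)$.

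\emph{Execution 0.} The state is $0$. The $f$ faulty agents are the $b_{j,\bar\sigma_j}$, the $s_{j,\sigma_j}$ and those of $E_0$. To primed agents and to $r$, they send the same messages as in Execution~1. Agent $b_{j,\bar\sigma_j}$ sends to $u_{j+1}$ what $\nb(\bar w^j)$ sends to its parent in $\mathcal R(x_0)$. Agent $s_{j,\sigma_j}$ sends to $b_{j,\sigma_j}$ what $\ns(w^j)$ sends to its parent in $\mathcal R(x_0)$. By induction on $j$, the agents $u_j$ and $b_{j,\sigma_j}$ behave as $\na(w^j)$ and $\nb(w^j)$ do in $\mathcal R(x_0)$. So $v$ behaves as the root in $\mathcal R(x_0)$.

Agent $r$ has the same view in both executions. The messages from $v$ agree by the choice of $x_0$ and $x_1$. Each primed in-neighbor of $r$ is blind and receives the same messages in both executions. Every other in-neighbor of $r$ is faulty in one execution, where it repeats what it sends in the other.

Hence $r$ errs in one of the two executions. Fix the state and the messages of the faulty agents as in that execution. With probability at least $1-nt\varepsilon=3/4$, no non-faulty sensor errs in the first $t$ rounds, and then $r$ is wrong.
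\end{proof}

\section{Algorithms for learning with faulty agents}
\label{sec:upper}

We now show that both lower bounds are close to optimal. It suffices to solve the following \emph{alarm problem}. At the start, some non-faulty agents raise an alarm. After $n$ rounds, a non-faulty agent $r$ must accept or reject, subject to two requirements.
\begin{itemize}
\item \emph{Case 1.} Suppose that there are $2f+1$ disjoint paths to $r$ from a set $S\not\ni r$, all of whose non-faulty members raised the alarm. Then $r$ must accept.
\item \emph{Case 0.} Suppose that no non-faulty agent raised the alarm. Then $r$ must reject.
\end{itemize}

\subsection{Two subroutines}

The first subroutine is standard; compare \cite{Maurer15,Hitron21}. For $Y\subseteq\calV$, in $\Flood(Y)$ every agent keeps one bit, which is initially $1$ if and only if it raised the alarm. In each of $n$ rounds it sends this bit to all its out-neighbors. It sets the bit to $1$ when it receives $1$ from an in-neighbor outside $Y$. Two properties follow by induction on rounds.
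\begin{itemize}
\item[(P0)] In Case 0, if $\calF\subseteq Y$, then the bit of $r$ stays $0$.
\item[(P1)] In Case 1, suppose that some path from $S$ to $r$ has no agent other than $r$ in $\calF\cup Y$. Then the bit of $r$ becomes $1$.
\end{itemize}

The second subroutine has polynomial cost. It decides between two candidate faulty sets once their intersection $J$ is ignored. It uses linear network coding \cite{Koetter03}, which was applied against adversarial links in \cite{Jaggi08}. A faulty agent can spoil many dimensions of a code by sending different messages to different neighbors. We detect this with the row-and-column equality test from simultaneous message complexity \cite{Ambainis96,Babai97}. Its fingerprints have length of the order of the square root of the message length, so a message has room for fingerprints of all earlier messages.

Let $\FF$ be the field with $2^{6n^2}$ elements, and let $D=5n^3$. A message is a vector in $\FF^{D^2}$, which we also read as a polynomial $M(\cdot,\cdot)$ of degree less than $D$ in each variable. A \emph{vertex} is a pair $x=(i,t)$ with $i\in\calV$ and $1\le t\le n$, and $t$ is its \emph{layer}. We divide the $D^2$ coordinates into $n^2$ \emph{slots} of length $5nD$, one for each vertex. We write $[M]_t$ for $M$ with all slots of layers above $t$ set to zero. For vertices $x,y$ in consecutive layers, $c_{xy}\in\FF$ is a constant that depends only on $n$. These constants are chosen in Appendix~\ref{app:test}.

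\begin{algorithm}
\caption{$\Code(J)$: for agent $i\notin J$}
\label{alg:code}
Let $R_{(i,1)}$ hold the alarm bit of $i$ in slot $(i,1)$, and zeros elsewhere\;
$M_{(i,1)}\gets R_{(i,1)}$\;
\For{$t=1,\dots,n$}{
Send $M_{(i,t)}$ to all out-neighbors, and receive the messages of round $t$\;
\If{$t<n$}{
$y\gets(i,t+1)$\;
For each in-neighbor $j\notin J$, put $x=(j,t)$ and $M_{xy}\gets[\text{message from }j]_t$\;
Draw $\xi_y$ uniformly from $\FF$\;
Let the \emph{record} $R_y$ be zero outside slot $y$. In slot $y$ write the alarm bit of $i$, the set of in-neighbors outside $J$, the element $\xi_y$, and the polynomials $M_{xy}(\xi_y,\cdot)$ and $M_{xy}(\cdot,\xi_y)$ for each $x$ as above\;
$M_y\gets R_y+\sum_x c_{xy}M_{xy}$\;
}
}
\end{algorithm}

A record takes at most $2+n+2nD\le5nD$ field elements, so it fits in its slot. A message has $150n^8$ bits.

Call $F\subseteq\calV\setminus\{r\}$ a \emph{candidate} if $|F|\le f$. For candidates $F_0$ and $F_1$, we say that a bit $\Test(F_0,F_1)$ is \emph{valid} if, for both $h\in\{0,1\}$, it equals $h$ whenever $\calF=F_h$ and Case $h$ holds.

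\begin{lemma}
\label{lm:test}
Let $n\ge2$, and let $\Code(J)$ be run for all $J$ in some family of subsets of $\calV$. For all candidates $F_0,F_1$ whose intersection is in the family, $r$ can compute a bit $\Test(F_0,F_1)$. With probability at least $0.99$, all these bits are valid.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

\subsection{Analysis of the algorithms}

\begin{theorem}
\label{thm:upper}
For $n\ge2$ and $1\le f\le n$,
\[
\Cdet(n,f)\le O(n)\sum_{j\le f}\binom nj,\qquad \Crand(n,f)\le n^{\sqrt n+O(1)}.
\]
Moreover, for every finite $\Theta$, there is a deterministic algorithm under which the estimate of each qualified non-faulty agent eventually equals $\theta^*$, almost surely.
\end{theorem}
\begin{proof}
\emph{A deterministic alarm.} Run $\Flood(Y)$ in parallel for all $Y$ with $|Y|\le f$. Agent $r$ accepts if its bit is $1$ for every candidate $Y$. In Case 0 it rejects, by (P0) with $Y=\calF$. In Case 1, one of the $2f+1$ paths avoids $\calF\cup Y$ for each candidate $Y$, so it accepts by (P1).

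\emph{A randomized alarm.} Let $\lambda=\lfloor\sqrt n\rfloor$. Run in parallel $\Code(J)$ for all $J$ with $|J|<\lambda$, and $\Flood(Y)$ for all $Y$ with $|\calV\setminus Y|\le\lambda$. Messages have $n^{\lambda+O(1)}$ bits. If $|F_0\cap F_1|<\lambda$, take $\Test(F_0,F_1)$ from Lemma~\ref{lm:test}. Otherwise, set $\Test(F_0,F_1)=1$ if and only if the bit of $r$ is $1$ in one of the floods with $Y\supseteq F_0$.

Tests of the second kind are valid too. For $h=0$ this is (P0). For $h=1$, note that $|F_0\cup F_1|\le2f-\lambda$. So at least $\lambda+1>\sqrt n$ of the disjoint paths avoid $F_0\cup F_1$. One of them has a set $P$ of fewer than $\sqrt n$ agents other than $r$. Then $|P|\le\lambda$, and (P1) applies to $Y=\calV\setminus P$.

Agent $r$ accepts if there is a candidate $F_1$ such that $\Test(F_0,F_1)=1$ for all candidates $F_0$. A similar comparison of candidates is used in \cite{Mallick26}. Suppose that all tests are valid. In Case 1, the choice $F_1=\calF$ makes $r$ accept. In Case 0, every $F_1$ fails against $F_0=\calF$, so $r$ rejects.

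\emph{From alarms to learning.} The agents collect $\tau$ signals, and then solve one alarm problem for each ordered pair of distinct states. An agent of $S(\theta,\theta')$ raises alarm $(\theta,\theta')$ if its signals are strictly more likely under $\theta$ than under $\theta'$. If $r\notin S(\theta,\theta')$, say that $\theta$ \emph{beats} $\theta'$ when $r$ accepts this alarm. If $r\in S(\theta,\theta')$, say so when $r$ itself raises it. Agent $r$ outputs a state that beats all others, if there is one.

Let $\gamma<1$ be the maximum of $\sum_s\sqrt{\ell_i(s|\theta)\ell_i(s|\theta')}$ over all $\theta\ne\theta'$ and $i\in S(\theta,\theta')$. Apply Markov's inequality to the square root of each likelihood ratio. With probability at least $1-nm\gamma^\tau$, for all $\theta\ne\theta^*$, every non-faulty agent of $S(\theta^*,\theta)$ strictly prefers $\theta^*$ to $\theta$. For a qualified $r\notin S(\theta^*,\theta)$, alarm $(\theta^*,\theta)$ is then in Case 1 and alarm $(\theta,\theta^*)$ is in Case 0. If the alarm problems are solved correctly, $\theta^*$ is the only state that beats all others.

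In a binary instance $\gamma\le\sqrt3/2$, so $\tau=O(\log n)$ gives both cost bounds. For the last claim, repeat the deterministic algorithm every $n$ rounds using all signals seen so far, and apply the Borel--Cantelli lemma.
\end{proof}

We can now state the cost of learning.

\begin{theorem}
\label{thm:main}
Let $n\ge100$ and $10\le f\le n/8$. Put $\mu=\min\{f,\sqrt n\}$ and $k=\lfloor\mu/5\rfloor$. Then
\[
2^{\lfloor f/2\rfloor}\le\Cdet(n,f)\le O(n)\left(\frac{en}{f}\right)^{f},
\qquad
\frac{2^k}{32k+8}\le\Crand(n,f)\le n^{\mu+O(1)}.
\]
The lower bound on $\Crand$ holds even for algorithms that need to work only on undirected networks. For $f=\lfloor n/8\rfloor$, the two costs are $2^{\Theta(n)}$ and $2^{\widetilde\Theta(\sqrt n)}$.
\end{theorem}
\begin{proof}
The sum $\sum_{j\le f}\binom nj$ is at most $(en/f)^f$ and at most $n^f+1$. Since $\Crand\le\Cdet$, the upper bounds follow from Theorem~\ref{thm:upper}. The deterministic lower bound is Theorem~\ref{thm:det}.

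For the randomized lower bound, put $K=4k+1$ and $g=f-2k$. Add to $G_z$ a set of $2g$ agents with sensors, each adjacent only to $r$. The redundancy of $r$ becomes $K+2g=2f+1$. The number of agents is at most $8(k+1)^2+n/4\le n$, and we add isolated agents to make it exactly $n$.

An algorithm for these padded networks gives one for the networks $G_z$. Agent $r$ simulates the $2g$ added agents, feeding $g$ of them signals of state $0$ and the other $g$ signals of state $1$. Under either state, this produces an execution of the padded network in which the $g$ agents with the wrong signals are faulty as well. The total number of faults is $2k+g=f$, so $r$ errs with probability at most $1/4$. Theorem~\ref{thm:rand} gives $tB\ge2^k/(8K)$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

An agent that is reached by enough information can learn the state in spite of Byzantine agents, whatever happens elsewhere in the network. When the topology is unknown, however, any algorithm that gives this guarantee has exponential cost. The lower bound survives randomization, two-way links and a redundancy far above $2f+1$. Efficient learning rules must therefore assume more than the ability of the given agent to learn, for example a condition on the whole network, as in \cite{Su16,Vyavahare19,Mitra19}.

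Our hard networks contain relays that are not qualified themselves. The lower bounds do not apply to algorithms that need to work only when every agent is qualified, nor to broadcast in globally $(2f+1)$-connected networks. Three quantitative questions also remain. The first is to remove the factor $\log n$ between the exponents of the randomized bounds. The second is whether cost $2^{O(f)}n^{O(1)}$ is achievable. The third is whether deterministic algorithms need cost $2^{\Omega(n)}$ on undirected networks.

\begin{thebibliography}{99}

\bibitem{Ambainis96} A. Ambainis. Communication complexity in a 3-computer model. \emph{Algorithmica}, 16, 1996.

\bibitem{Babai97} L. Babai and P. G. Kimmel. Randomized simultaneous messages: solution of a problem of Yao in communication complexity. In \emph{IEEE Conference on Computational Complexity}, 1997.

\bibitem{Bonomi19} S. Bonomi, G. Farina, and S. Tixeuil. Multi-hop Byzantine reliable broadcast with honest dealer made practical. arXiv:1903.08988, 2019.

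\bibitem{Dolev81} D. Dolev. Unanimity in an unknown and unreliable environment. In \emph{FOCS}, 1981.

\bibitem{Dolev82} D. Dolev. The Byzantine generals strike again. \emph{Journal of Algorithms}, 3(1):14--30, 1982.

\bibitem{FLM86} M. J. Fischer, N. A. Lynch, and M. Merritt. Easy impossibility proofs for distributed consensus problems. \emph{Distributed Computing}, 1(1):26--39, 1986.

\bibitem{Gessel85} I. Gessel and G. Viennot. Binomial determinants, paths, and hook length formulae. \emph{Advances in Mathematics}, 58, 1985.

\bibitem{Hitron21} Y. Hitron and M. Parter. Broadcast CONGEST algorithms against adversarial edges. In \emph{DISC}, 2021. arXiv:2004.06436.

\bibitem{Jadbabaie12} A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi. Non-Bayesian social learning. \emph{Games and Economic Behavior}, 76(1):210--225, 2012.

\bibitem{Jaggi08} S. Jaggi, M. Langberg, S. Katti, T. Ho, D. Katabi, M. M\'edard, and M. Effros. Resilient network coding in the presence of Byzantine adversaries. \emph{IEEE Transactions on Information Theory}, 54(6), 2008.

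\bibitem{Koetter03} R. Koetter and M. M\'edard. An algebraic approach to network coding. \emph{IEEE/ACM Transactions on Networking}, 11(5), 2003.

\bibitem{Lindstrom73} B. Lindstr\"om. On the vector representations of induced matroids. \emph{Bulletin of the London Mathematical Society}, 5, 1973.

\bibitem{Mallick26} A. Mallick and I. Chebolu. What information survives authenticated Byzantine communication? arXiv:2611.30473, 2026.

\bibitem{Maurer15} A. Maurer, S. Tixeuil, and X. D\'efago. Reliable communication in a dynamic network in the presence of Byzantine faults. arXiv:1402.0121, 2014.

\bibitem{Mitra19} A. Mitra, J. A. Richards, and S. Sundaram. A new approach to distributed hypothesis testing and non-Bayesian learning: improved learning rate and Byzantine-resilience. arXiv:1907.03588, 2019.

\bibitem{Nesterenko09} M. Nesterenko and S. Tixeuil. Discovering network topology in the presence of Byzantine faults. \emph{IEEE Transactions on Parallel and Distributed Systems}, 20(12):1777--1789, 2009. arXiv:cs/0611116.

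\bibitem{Srinathan09} K. Srinathan, C. Pandu Rangan, and R. Kumaresan. On exponential lower bound for protocols for reliable communication in networks. In \emph{Information Theoretic Security (ICITS 2007)}. Springer, 2009.

\bibitem{Su16} L. Su and N. H. Vaidya. Non-Bayesian learning in the presence of Byzantine agents. In \emph{DISC}, 2016.

\bibitem{Vyavahare19} P. Vyavahare, L. Su, and N. H. Vaidya. Distributed learning with adversarial agents under relaxed network condition. arXiv:1901.01943, 2019.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lm:test}}
\label{app:test}

For a network $G$ and a set $J$, the \emph{layered graph} has the vertices $(i,t)$ with $i\notin J$. It has an arc $(j,t)\to(i,t+1)$ for each $t<n$ and each link $j\to i$ of $G-J$. The weight of a path is the product of the $c_{xy}$ over its arcs.

\emph{Step 1: choice of the constants.} Let $A$ and $A'$ be vertex sets of equal size that are joined by $|A|$ vertex-disjoint paths, where paths of length zero are allowed. Consider the matrix whose entry at $(x,x')\in A\times A'$ is the total weight of all paths from $x$ to $x'$.

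The Lindstr\"om--Gessel--Viennot lemma \cite{Lindstrom73,Gessel85} states that, in an acyclic graph, the determinant of this matrix is the signed sum of the weights of all systems of vertex-disjoint paths from $A$ onto $A'$. Different systems use different sets of arcs. So the determinant is a nonzero polynomial in the $c_{xy}$, of degree at most $n^2$.

There are at most $2^{4n^2}$ choices of $(G,J,A,A')$. The product of all the determinants is thus a nonzero polynomial of degree at most $n^22^{4n^2}<|\FF|$. We fix values $c_{xy}$ at which it does not vanish. All the matrices above are then nonsingular.

\emph{Step 2: the fingerprints.} In one instance of $\Code$, let $y\ne y'$ be vertices of non-faulty agents with a common predecessor $x$. The records $R_y$ and $R_{y'}$ determine both
\begin{equation}
M_{xy}(\xi_y,\xi_{y'})\quad\text{and}\quad M_{xy'}(\xi_y,\xi_{y'}).
\label{eq:finger}
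\end{equation}
The elements $\xi_y$ and $\xi_{y'}$ are drawn independently after both messages have been received. If $M_{xy}\ne M_{xy'}$, the Schwartz--Zippel lemma shows that the two values in \eqref{eq:finger} agree with probability at most $2D/|\FF|$.

There are at most $2^n$ instances, and at most $n^4$ triples $(x,y,y')$ in each. Except with probability $2^n\cdot10n^7/2^{6n^2}<0.01$, every comparison \eqref{eq:finger} therefore reports correctly whether the two messages are equal. We assume this from now on.

\emph{Step 3: an identity.} Fix candidates $F_0$ and $F_1$. We may assume that $\calF$ is one of them, since otherwise any bit is valid. Put $J=F_0\cap F_1$ and $Q=(F_0\cup F_1)\setminus J$, and consider $\Code(J)$. Call a vertex \emph{suspect} if its agent lies in $Q$. All other vertices of the layered graph belong to non-faulty agents.

Let $O$ be the set of vertices $x=(j,t)$ such that $j\notin J$ is an in-neighbor of $r$. For $x\in O$, let $W_x$ be the message that $r$ receives from $j$ in round $t$, truncated by $[\cdot]_t$. Let $e_x$ be the corresponding unit vector of $\FF^O$, and put $e_x=0$ for $x\notin O$.

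Start with $U_{n+1}=\{0\}$ and $T_{n+1}=\emptyset$. For $t=n,\dots,1$ define
\begin{align*}
g_x&=e_x+\sum_{y\in T_{t+1}:\,x\to y}c_{xy}\,g_y\qquad\text{for $x$ in layer $t$},\\
U_t&=U_{t+1}+\operatorname{span}\{g_x: x\text{ is a suspect vertex of layer }t\},\\
T_t&=\{x\text{ in layer }t: g_x\notin U_t\}.
\end{align*}
No vertex of $T_t$ is suspect, and $\dim U_1\le n|Q|$.

Say that a vertex $x$ of layer $t$ is \emph{consistent} if the following messages are all equal: the $M_{xy}$ with $y\in T_{t+1}$ and $x\to y$, together with $W_x$ if $x\in O$. A vertex of a non-faulty agent is consistent, and the common value is $M_x$. For a consistent vertex of a faulty agent, define $M_x$ to be the common value, or $0$ if there are no such messages.

We claim that if all vertices of layers $t,\dots,n$ are consistent, then
\begin{equation}
\sum_{x\in O\text{ in layers }\ge t}e_x\otimes[W_x]_t\ \equiv\ \sum_{x\in T_t}g_x\otimes M_x\pmod{U_t\otimes\FF^{D^2}}.
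\label{eq:peel}
\end{equation}
Both sides vanish for $t=n+1$. Suppose that \eqref{eq:peel} holds for $t+1$, and apply $[\cdot]_t$ to the second factor. Each $y\in T_{t+1}$ follows Algorithm~\ref{alg:code}, so
\[
[M_y]_t=\sum_{x\to y}c_{xy}M_{xy}=\sum_{x\to y}c_{xy}M_x.
\]
Now add $e_x\otimes W_x=e_x\otimes M_x$ to both sides for each $x\in O$ of layer $t$. The right side becomes the sum of $g_x\otimes M_x$ over all $x$ in layer $t$. The terms with $x\notin T_t$ vanish modulo $U_t\otimes\FF^{D^2}$. This proves \eqref{eq:peel}.

Let $x\in T_t$. Slot $x$ of $M_{x'}$ is zero for every other $x'\in T_t$, and slot $x$ of $M_x$ holds $R_x$. Choose a linear functional on $\FF^O$ that vanishes on $U_t$ and equals $1$ at $g_x$. Applying it to the left side of \eqref{eq:peel} and reading slot $x$ gives $R_x$.

\emph{Step 4: the test.} Agent $r$ performs the following steps for $t=n,\dots,1$. At the start of stage $t$ it knows $U_{t+1}$, $T_{t+1}$, and $g_y$ and $R_y$ for all $y\in T_{t+1}$.
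\begin{enumerate}
\item It computes the vectors $g_x$ of layer $t$, the space $U_t$ and the set $T_t$. This is possible because the records list all arcs into $T_{t+1}$.
\item It checks whether each suspect vertex $x$ of layer $t$ is consistent. For $t=n$ there is nothing to check. For $t<n$, it applies \eqref{eq:finger} to the records of $T_{t+1}$ and to its own record $R_{(r,t+1)}$, which holds the fingerprint of $W_x$ when $x\in O$. If some $x$ is inconsistent, its agent lies in exactly one set $F_h$. Then $r$ answers $h$ and stops.
\item It recovers the records of $T_t$ from \eqref{eq:peel}. If one of them has alarm bit $1$, it answers $1$ and stops.
\end{enumerate}
If it finishes stage $1$ without stopping, it answers $0$. It also answers $0$ if it meets a malformed record, which can happen only when $\calF\notin\{F_0,F_1\}$.

By Steps 2 and 3 and induction on the stages, every recovered record and every consistency check is correct. An inconsistent vertex belongs to a faulty agent. So if $\calF=F_h$, any answer given in item 2 is $h$. If $\calF=F_0$ and Case 0 holds, no recovered record has alarm bit $1$, and the answer is $0$.

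It remains to treat $\calF=F_1$ in Case 1. It suffices to find $s\in S$ and $t$ with $(s,t)\in T_t$. Such an agent $s$ is non-faulty and has raised the alarm. The test then stops no later than stage $t$, and its answer is $1$.

\emph{Step 5: some alarm is visible.} Define
\[
\hat g_x=e_x+\sum_{y:\,x\to y}c_{xy}\,\hat g_y,
\]
where the sum now runs over all successors of $x$. The coordinate of $\hat g_x$ at $x'\in O$ is the total weight of the paths from $x$ to $x'$.

For $x$ in layer $t$ we have $\hat g_x\equiv g_x\pmod{U_{t+1}}$. This follows by descending induction, because $U_{t+2}\subseteq U_{t+1}$, and because $g_y\in U_{t+1}$ for every $y$ of layer $t+1$ outside $T_{t+1}$. Suppose that no vertex $(s,t)$ with $s\in S\setminus J$ lies in $T_t$. Then all the vectors $\hat g_{(s,t)}$ lie in $U_1$, so they span a space of dimension at most $n|Q|$.

On the other hand, $|Q|+|J|\le2f$. Hence $\kappa\ge2f+1-|J|\ge|Q|+1$ of the disjoint paths from $S$ to $r$ avoid $J$. Remove $r$ from each of them, and let $l_1,\dots,l_\kappa$ be the numbers of agents that remain, so that $\sum_i l_i\le n-1$. The $i$-th path can be started in any of the layers $1,\dots,n-l_i+1$. This gives
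\[
\sum_{i=1}^{\kappa}(n-l_i+1)>(\kappa-1)n\ge n|Q|
\]
vertex-disjoint paths in the layered graph, each leading from a vertex $(s,t)$ with $s\in S\setminus J$ to a vertex of $O$. By Step 1, the vectors $\hat g_x$ at their starting vertices are linearly independent. This contradicts the bound on the dimension, and Lemma~\ref{lm:test} follows. \hfill$\square$

\end{document}
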